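# How Many Coordinates Does the Functional LiNGAM Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the causal order of $p$ random functions in the functional linear non-Gaussian acyclic model (Func-LiNGAM). In practice each function is first replaced by finitely many linear coordinates. The discarded coordinates act as hidden confounders, so identifiability theorems for whole functions do not cover the vectors that remain. We determine how many coordinates per function are needed, in the worst case, when the total effect operators are one-to-one. The answer is $1$, $p-1$ or $\infty$, according to the tails of the noise. For tails lighter than Poisson, almost every choice of a single coordinate identifies the order. For tails from Poisson down to, but not including, exponential, $p-1$ well-chosen coordinates are sufficient and can be necessary, while random coordinates can fail however many are kept. For Laplace or Student noise, every finite truncation is exactly compatible with every causal order. We also show that making the truncated vectors follow a LiNGAM takes $2^{p-2}$ coordinates in the worst case. In the first regime we give a consistent procedure that uses one number per curve and estimates no operator.

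**Keywords:** Functional data, LiNGAM, dimension reduction, decomposition of probability laws

## 1. Introduction

Brain signals, expression profiles and many other measurements are curves, and we often wish to know which of them drives which. For scalar variables, the LiNGAM of Shimizu et al. (2006) answers this question from observational data when the relations are linear and the noise is non-Gaussian. Yang and Suzuki (2022) carried the model over to Hilbert spaces, with linear operators in place of coefficients, and Yang et al. (2024) developed it further. Their identifiability argument concerns whole functions. Their procedure keeps $M$ scores of each function, chosen by functional principal component analysis (FPCA), and applies a LiNGAM algorithm to the scores.

There is a gap between these two steps. A retained score of an effect generally depends on infinitely many scores of its cause. The discarded scores may depend on the retained ones, and they may influence several effects at once. The retained vectors therefore need not follow a LiNGAM, and it is not clear that they determine the causal order at all.

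Earlier work avoids this difficulty in two ways. Zhou et al. (2023) and Roy et al. (2023) assume that the causal mechanism acts within a finite-dimensional space. Lee and Li (2022) and Li and Tan (2026) base identification on whole functions, under other assumptions. Ni (2026) gives a recent survey.

The closest results on confounding are those of Hoyer et al. (2008) and Salehkaleybar et al. (2020). They identify the order under faithfulness when the hidden part consists of finitely many independent scalar variables. The hidden part of a function is infinite-dimensional, and its coordinates need not be independent.

This paper asks how many coordinates are needed, and which ones. Our contributions are the following.

- We find the exact worst-case number of coordinates per function. It is $1$, $p-1$ or $\infty$, with transitions at Poisson tails and at exponential tails (Theorem 3). The operators may be compact and of infinite rank, and the scores of a noise may be arbitrarily dependent.
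- We find when the choice of coordinates matters. Below the first transition a random coordinate suffices (Theorem 4). Between the transitions, coordinates adapted to the operators succeed where any number of random ones fail (Theorems 6 and 10). At the second transition every choice can fail (Theorem 8).
- We separate preserving the order from preserving the model. The latter can require $2^{p-2}$ coordinates even when any single coordinate achieves the former (Theorem 11). We give a procedure that needs only the former (Theorem 12).

Our tools come from the decomposition theory of probability laws (Linnik and Ostrovskii, 1977). We also borrow three more specific ideas. Cuesta-Albertos et al. (2007) showed that one random projection distinguishes two fixed laws on a Hilbert space under a moment condition. The nonvanishing condition in (5) below was used by Gassiat et al. (2022) for deconvolution with unknown noise. Lemma 9 uses signed Lévy measures, a device of Lévy and of Cramér (1949).

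Section 2 defines the problem and recalls two classical theorems. Section 3 proves the results and describes the procedure. Section 4 gives examples, and Section 5 concludes.

## 2. Preliminaries

### 2.1 The Func-LiNGAM

Let $p\ge2$, and let $H_1,\dots,H_p$ be infinite-dimensional separable real Hilbert spaces. We call a random element $h$ *nowhere Gaussian* if $\langle h,u\rangle$ is non-Gaussian for every $u\ne0$. Constants count as Gaussian.

A *model* consists of a directed acyclic graph (DAG) $G$ and equations

$$f_i=\sum_{l\in\mathrm{pa}(i)}T_{il}f_l+h_i,\qquad i=1,\dots,p. \tag{1}$$

Here the $T_{il}:H_l\to H_i$ are nonzero bounded operators, and the noises $h_i$ are independent and nowhere Gaussian. A *causal order* lists the nodes with parents before children. Solving (1) gives

$$f_i=\sum_l A_{il}h_l , \tag{2}$$

where $A_{ii}=I$. For $l\ne i$, the total effect $A_{il}$ is the sum of the operator products along all directed paths from $l$ to $i$.

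The model is *injective* if $A_{il}$ is one-to-one whenever $l$ is an ancestor of $i$. For two functions, this is the condition on the forward operator that Yang and Suzuki (2022) call invertibility. It allows compact operators.

### 2.2 Truncations

A *truncation* is a family $V=(V_1,\dots,V_p)$ of finite-dimensional subspaces $V_i\subset H_i$. Write $P_i$ for the orthogonal projection onto $V_i$. We observe the law of

$$z=(P_1f_1,\dots,P_pf_p)=\sum_l C_lh_l,\qquad C_lx:=(P_1A_{1l}x,\dots,P_pA_{pl}x). \tag{3}$$

A *rival* is any model on the same spaces for which $z$ has the same law. We impose neither injectivity nor moment conditions on rivals.

We say that $V$ *determines the order* if every causal order of every rival is a causal order of $G$. The true model is its own rival, so in this case the law of $z$ determines the set of causal orders of $G$.

A *random truncation* has each $V_i$ spanned by finitely many Gaussian vectors in $H_i$, all independent and with injective covariance operators. The vectors are drawn once and then held fixed. Their means are arbitrary, so they may be arbitrarily small perturbations of the FPCA eigenfunctions.

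Let $\mathrm{De}(l)$ consist of $l$ and its descendants. For an injective model, a random truncation almost surely has the following property.

**(GP)** For each $l$, the vectors $A_{il}^*g$ are linearly independent as $i$ ranges over $\mathrm{De}(l)$ and $g$ over the vectors spanning $V_i$.

Indeed, these vectors are independent Gaussian vectors with injective covariance operators. Each of them almost surely avoids the span of the others.

### 2.3 Tails and Summands

We use four nested classes of random elements, $\mathcal C_1\subset\mathcal C_2\subset\mathcal C_3\subset\mathcal C_4$.

| Class | Condition | Tails |
|---|---|---|
| $\mathcal C_1$ | $\mathbb E\exp\{c\lVert h\rVert\log(1+\lVert h\rVert)\}<\infty$ for every $c>0$ | lighter than Poisson |
| $\mathcal C_2$ | the same for some $c>0$ | at most Poisson |
| $\mathcal C_3$ | $\mathbb E\exp\{c\lVert h\rVert\}<\infty$ for every $c>0$ | lighter than exponential |
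| $\mathcal C_4$ | the same for some $c>0$ | at most exponential |

We call $\xi$ a *summand* of $X$ if $X\overset d=\xi+w$ for some $w$ independent of $\xi$. Each class is closed under bounded linear maps and independent sums. Each is also closed under taking summands, by Fubini's theorem.

For $h\in\mathcal C_3$, put $\varphi_h(u)=\mathbb Ee^{\langle h,u\rangle}$, with the inner product extended bilinearly to complex $u$. This function is continuous, and it is entire on every finite-dimensional complex subspace.

**Proposition 1 (Cramér, 1936)** *Every summand of a real Gaussian variable is Gaussian.*

**Proposition 2 (Ostrovskii; see Linnik and Ostrovskii, 1977, and Eremenko and Fryntov, 2021)** *Let $X$ be a real random variable such that $\varphi_X$ is entire and has no zeros. If $\log^+\log\max_{|t|\le r}|\varphi_X(t)|=o(r)$ as $r\to\infty$, then $X$ is Gaussian.*

For $x\ge0$ and $r,c>0$ we have $rx\le cx\log(1+x)+re^{r/c}$. Thus every real $X\in\mathcal C_1$ satisfies the growth condition of Proposition 2, and

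$$X\in\mathcal C_1\text{ is non-Gaussian}\ \Longrightarrow\ \varphi_X\text{ has a complex zero}. \tag{4}$$

## 3. The Number of Coordinates

Let $M_p(\mathcal C)$ be the least $M\ge1$ with the following property: every injective model of $p$ functions with noises in $\mathcal C$ has a truncation that determines the order and has $\dim V_i\le M$ for all $i$. Our main result is as follows.

**Theorem 3** *For every $p\ge2$,*

$$M_p(\mathcal C_1)=1,\qquad M_p(\mathcal C_2)=M_p(\mathcal C_3)=p-1,\qquad M_p(\mathcal C_4)=\infty .$$

*These values are unchanged if rivals are required to be injective and to have noises in the same class.*

We prove stronger forms of the upper bounds in Section 3.1 and of the lower bounds in Section 3.2.

### 3.1 Identifiability

We first keep one coordinate $z_i=\langle f_i,g_i\rangle$ of each function, where $g_i\neq0$. Put

$$\varphi_{ik}(t,s)=\mathbb E\,e^{tz_i+sz_k}.$$

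**Theorem 4** *Suppose that the noises belong to $\mathcal C_1$ and that one of the following holds.*

*(a) The model is injective, and $g_1,\dots,g_p$ form a random truncation.*

*(b) Each noise has the form $h_l=\sqrt{W_l}\,\Gamma_l$, where $\Gamma_l$ is centered Gaussian with injective covariance and $W_l\ge0$ is independent of it. Moreover, $A_{kl}^*g_k\ne0$ whenever $l$ is an ancestor of $k$.*

*Then, almost surely in case (a), the truncation determines the order, and for $i\neq k$,*

$$i\text{ is an ancestor of }k\iff \varphi_{ik}(t,\cdot)\not\equiv0\ \text{ for every }t\in\mathbb C. \tag{5}$$

**Proof.** Consider any rival, possibly the true model, in which $i$ is not an ancestor of $k$. Let $h_i'$ be its $i$th noise and put $\xi=\langle h_i',g_i\rangle$. By (2), $(\xi,0)$ is a summand of $(z_i,z_k)$. Hence $\xi\in\mathcal C_1$, and

$$\varphi_{ik}(t,s)=\varphi_\xi(t)\psi(t,s)$$

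with $\psi$ entire. By (4), there is a $t$ with $\varphi_{ik}(t,\cdot)\equiv0$.

It remains to show that no such $t$ exists when $i$ is an ancestor of $k$ in the true model. This will prove (5). It will also show that every ancestor relation of $G$ holds in every rival, so that the truncation determines the order.

*Case (a).* Condition on $g_i$. Any offending $t$ is a zero of $\varphi_{z_i}$. There are countably many such zeros, and they do not depend on $g_k$. It therefore suffices to treat one fixed $t$. Define

$$F(v)=\mathbb E\,e^{tz_i+\langle f_k,v\rangle}=\prod_l\varphi_{h_l}\big(tA_{il}^*g_i+A_{kl}^*v\big). \tag{6}$$

No factor vanishes for all complex $v$. If $A_{il}=0$, the factor equals one at $v=0$. Otherwise $l$ is $i$ or an ancestor of $i$, and hence an ancestor of $k$. Then $A_{kl}$ is one-to-one, so $A_{kl}^*$ has dense range. We can thus bring the argument of the factor arbitrarily close to $0$, where $\varphi_{h_l}$ equals one.

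For each factor, choose a point where it is nonzero. Take a finite-dimensional real subspace containing the real and imaginary parts of these points. On its complexification, $F$ is a product of nonzero entire functions. Hence $F$ does not vanish identically there, nor on the real subspace. Expanding the exponential in (6), we find an $m\ge0$ for which

$$Q(v)=\mathbb E\big[e^{tz_i}\langle f_k,v\rangle^m\big]$$

is not identically zero on $H_k$.

By continuity, $Q(v_0)\ne0$ for some nonzero finite combination $v_0$ of eigenvectors of the covariance of $g_k$. We can write $g_k=g'+\tau v_0$, where $\tau$ is a nondegenerate real Gaussian variable independent of $g'$. Given $g'$, the value $Q(g'+\tau v_0)$ is a polynomial in $\tau$ with leading coefficient $Q(v_0)$. So $\partial_s^m\varphi_{ik}(t,0)=Q(g_k)\ne0$ almost surely.

*Case (b).* Let $q_l$ be the covariance form of $\Gamma_l$. Then $\varphi_{h_l}(u)=\Phi_l(q_l(u,u))$, where $\Phi_l(y)=\mathbb Ee^{yW_l/2}$ is entire and $\Phi_l(0)=1$. Put $v=sg_k$ in (6).

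A factor with $A_{il}=0$ equals one at $s=0$. In every other factor $A_{kl}^*g_k\neq0$, so the argument of $\Phi_l$ is a polynomial of degree two in $s$. Thus every factor is a nonzero entire function of $s$, and so is their product. □

The right side of (5) says that there is no $t$ with $\mathbb E[e^{tz_i}\mid z_k]=0$ almost surely. It involves only the pair $(z_i,z_k)$, so the other functions need not be observed.

The implication (4) fails for Poisson variables, and heavier tails require a different argument. We use the following relative of the Darmois–Skitovich theorem, in which $X'$ and $Y'$ may be arbitrarily dependent.

**Lemma 5** *Let $X,Y\in\mathcal C_3$ be independent real variables. Suppose that $(X,Y)\overset d=(\xi,\xi)+(X',Y')$, with $\xi$ independent of $(X',Y')$. Then $\xi$ is Gaussian.*

**Proof.** We have an identity of entire functions,

$$\varphi_X(t)\varphi_Y(s)=\varphi_\xi(t+s)\,\varphi_{(X',Y')}(t,s).$$

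If $\varphi_\xi(t_0)=0$, then $\varphi_X(t)\varphi_Y(t_0-t)=0$ for all $t$, which is impossible. So $\varphi_\xi$ has no zeros.

For real $t$, take logarithms and differentiate twice in $s$ at $s=0$. The logarithm of $\varphi_{(X',Y')}$ is convex, so

$$(\log\varphi_\xi)''(t)\le\operatorname{Var}Y .$$

Consequently $|\varphi_\xi(t)|\le\varphi_\xi(\operatorname{Re}t)\le e^{C(1+|t|^2)}$ on $\mathbb C$. By Hadamard's factorization theorem, $\log\varphi_\xi$ is a polynomial of degree at most two. □

**Theorem 6** *(a) In any model, take a node $k$, a set $S$ of other nodes, a vector $v\in H_k$, and nonzero vectors $u_l\in H_l$ for $l\in S$. Put*

$$X_l=\langle f_l,u_l\rangle,\qquad Y=\sum_{l\in S}X_l-\langle f_k,v\rangle .$$

*Suppose that these variables belong to $\mathcal C_3$ and that $Y$ is independent of each $X_l$ separately. Then every $l\in S$ is an ancestor of $k$.*

*(b) Every model with noises in $\mathcal C_3$, injective or not, has a truncation that determines the order and in which $\dim V_l$ is at most the number of neighbors of $l$ in $G$.*

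**Proof.** (a) Fix a causal order, and let $i$ be the last element of $S\cup\{k\}$ in it. Suppose that $i\in S$, and put $\xi=\langle h_i,u_i\rangle$. Both $X_i-\xi$ and $Y-\xi$ are functions of noises that precede $i$. By Lemma 5, $\xi$ is Gaussian, which is a contradiction.

Thus $k$ follows all of $S$ in every causal order. Now apply this to an order that begins with the ancestors of $k$, followed by $k$.

(b) For each node $k$ that has parents, choose $v_k$ such that $T_{kl}^*v_k\ne0$ for every $l\in\mathrm{pa}(k)$. This is possible because finitely many proper subspaces do not cover $H_k$. Let $V_l$ be spanned by the vectors $T_{kl}^*v_k$ for the children $k$ of $l$, together with $v_l$ if $l$ has parents. The dimension bound follows.

Fix $k$, and take $S=\mathrm{pa}(k)$, $v=v_k$ and $u_l=T_{kl}^*v_k$. In the true model $Y=-\langle h_k,v_k\rangle$, which is independent of each $X_l$. All these variables are linear functions of $z$, so the hypotheses of (a) hold in every rival. Hence every parent of $k$ in $G$ is an ancestor of $k$ in every rival. □

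### 3.2 Non-identifiability

The lower bounds rest on one construction. A rival stores part of the observed dependence in the discarded coordinates and passes it down a chain. We refer to the component of a vector in $V_k$ as its $k$th block.

**Lemma 7** *Number the nodes in any way. Suppose that*

$$z\overset d=w+\xi^1+\dots+\xi^p$$

*with independent terms. Assume that each $\xi^k$ is infinitely divisible, vanishes in blocks $1,\dots,k-1$, and has a nowhere Gaussian $k$th block. Then there is an injective rival with graph $1\to2\to\dots\to p$ and compact operators. Its noises belong to every class $\mathcal C_r$ that contains $z$.*

*If $z$ has second moments and every $V_i\neq\{0\}$, the rival can be chosen so that $V_i$ is the leading FPCA subspace of its $i$th function and explains a fraction of the variance arbitrarily close to one.*

**Proof.** Split $\xi^k$ into $k$ independent and identically distributed pieces $\xi^{k,1},\dots,\xi^{k,k}$. Each piece vanishes before block $k$ and has a nowhere Gaussian $k$th block. Put

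$$y^1=w+\sum_{k\ge1}\xi^{k,1},\qquad y^l=\sum_{k\ge l}\xi^{k,l}\quad(l\ge2).$$

The $y^l$ are independent, and their sum has the law of $z$.

Each $y^l$ is nowhere Gaussian as an element of $V_l\oplus\dots\oplus V_p$. To see this, take a nonzero linear functional whose last nonzero block is $k$. Its value on $\xi^{k,l}$ is non-Gaussian. Proposition 1 then shows that its value on $y^l$ is non-Gaussian.

Identify $H_l$ isometrically with $V_l\oplus V_{l+1}\oplus\dots\oplus V_p\oplus K_l$. The first summand is the actual subspace $V_l$, and $K_l$ is infinite-dimensional. Let $\zeta_l\in K_l$ be independent bounded elements, each with independent nondegenerate uniform scores in an orthonormal basis. Take compact one-to-one operators $J_l:V_l\oplus K_l\to K_{l+1}$. For $\eta\in(0,1]$, define

$$h_l'=\big(y^l_l,\ \eta y^l_{l+1},\ \dots,\ \eta y^l_p,\ \eta\zeta_l\big),$$

$$T'_{l+1,l}(x_l,\dots,x_p,x)=\big(\eta^{-1}x_{l+1},\ x_{l+2},\ \dots,\ x_p,\ \eta J_l(x_l,x)\big).$$

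The operators are compact and one-to-one, so the chain is injective. The noises are independent and nowhere Gaussian. They inherit the tail conditions because each $y^l$ is a summand of $z$. Induction along the chain gives $P_if_i'=\sum_{l\le i}y_i^l$, so this model is a rival.

For the last claim, write $f_i'=(z_i',r_i)\in V_i\oplus V_i^\perp$. Then $\mathbb E\|r_i\|^2=O(\eta^2)$. The covariance of $z_i'$ is invertible and does not depend on $\eta$. Let $B_i$ be the linear regression operator of $r_i$ on $z_i'$, and put $S_i(v,x)=(v,x-B_iv)$.

Replace $f_i'$, $h_i'$ and $T'_{i+1,i}$ by $S_if_i'$, $S_ih_i'$ and $S_{i+1}T'_{i+1,i}S_i^{-1}$. This preserves the truncated vector and all the properties above. The covariance of the $i$th function is now block diagonal, and its block on $V_i^\perp$ has trace $O(\eta^2)$. Take $\eta$ small. □

Call a noise $h$ *shift-bounded* if, for every finite-rank operator $C$ and every $a\in\operatorname{ran}C$, the law of $Ch+a$ is at most a constant times the law of $Ch$.

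For example, let $h=\sum_js_j\varepsilon_je_j$, where $(e_j)$ is an orthonormal basis, $s_j\ne0$, and the $\varepsilon_j$ are independent with a density $q$. Suppose that

$$\sup_x q(x-a)/q(x)<\infty\quad\text{for every }a\in\mathbb R. \tag{7}$$

Every $a\in\operatorname{ran}C$ is a finite combination of the $Ce_j$, so $h$ is shift-bounded. The Laplace, logistic and Student densities satisfy (7).

**Theorem 8** *Suppose that the noises are shift-bounded. Then for every truncation, and for each of the $p!$ orders, there is a rival as in Lemma 7 whose graph is the chain in that order.*

**Proof.** Let $\mu$ be the law of $z$. The operator matrix $(A_{il})$ is invertible, so every $a\in\bigoplus_iV_i$ can be written as $\sum_lC_lx_l$. By (3) and shift-boundedness, $\delta_a*\mu\le c_a\mu$ for some constant $c_a$.

Let $a_1,\dots,a_m$ be a basis of $\bigoplus_iV_i$ made of bases of the blocks. For $\theta\in(0,1)$, consider the signed measure

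$$\mu'=(1-\theta)^{-m}(\delta_0-\theta\delta_{a_1})*\dots*(\delta_0-\theta\delta_{a_m})*\mu .$$

Its mass is one. Expanding the product gives $(1-\theta)^m\mu'\ge(1-O(\theta))\mu$. So $\mu'$ is a probability law for small $\theta$.

The convolution inverse of $(\delta_0-\theta\delta_a)/(1-\theta)$ is the geometric law $(1-\theta)\sum_{j\ge0}\theta^j\delta_{ja}$. Hence

$$z\overset d=w+\sum_{c=1}^m N_ca_c,$$

where $w$ has law $\mu'$ and the $N_c$ are geometric, all independent.

Let $\xi^k$ collect the terms $N_ca_c$ in block $k$. It is infinitely divisible and vanishes in all other blocks. It is nowhere Gaussian in block $k$ by Proposition 1. Lemma 7 therefore applies to every numbering. □

We turn to Poisson tails. Define the *jump noise*

$$h=\Gamma+\sum_{r=1}^NU_r,\qquad U_r=\sum_{j\ge1}j^{-1}U_{rj}e_j . \tag{8}$$

Here $\Gamma$ is centered Gaussian with injective covariance, $N$ is Poisson with mean one, and the $U_{rj}$ are uniform on $[-1,1]$. All of these are independent. The jumps $U_r$ are bounded, so $h\in\mathcal C_2$. The noise is infinitely divisible. It is nowhere Gaussian because every nonzero functional of it has a positive fourth cumulant.

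**Lemma 9** *Let $h$ be the noise (8), let $C$ have finite rank, and let $a_1,\dots,a_m\in\operatorname{ran}C$. Then there are $\lambda,\varepsilon>0$ such that $\lambda\sum_cN_ca_c$ is a summand of $Ch$, where the $N_c$ are independent Poisson variables with mean $\varepsilon$.*

**Proof.** We may assume $C\ne0$. We work in $\operatorname{ran}C$ and write convolution as a product. For a finite signed measure $\nu$, put

$$\mathrm e(\nu)=e^{-\nu(\operatorname{ran}C)}\sum_{j\ge0}\nu^j/j! .$$

This measure has mass one, and $\mathrm e(\nu+\nu')=\mathrm e(\nu)\mathrm e(\nu')$. For $\nu\ge0$ it is a compound Poisson law.

Choose a basis of $\operatorname{ran}C$ among the $Ce_j$. Then $CU_1$ is the sum of a uniform vector on a parallelotope centered at $0$ and an independent vector whose support contains $0$. Its law therefore dominates a measure $\nu$ that is a positive multiple of Lebesgue measure on a ball of some radius $\rho$ about $0$. Let $\gamma$ be the nondegenerate Gaussian law of $C\Gamma$. Then $\gamma\,\mathrm e(\nu)$ is a convolution factor of the law of $Ch$.

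Choose $\lambda$ with $\lambda\|a_c\|\le\rho/2$ for all $c$, and put $\sigma=\sum_c\delta_{\lambda a_c}$. For some constant $L>0$,

$$\sigma\nu\le L\nu^2,\qquad \gamma\sigma\le L\gamma\nu . \tag{9}$$

For the first inequality, $\sigma\nu$ has a bounded density supported in the ball of radius $3\rho/2$. The density of $\nu^2$ is continuous and positive on the open ball of radius $2\rho$.

For the second, the Gaussian density satisfies $\gamma(x+y)+\gamma(x-y)\ge c_0\gamma(x)$ for all $x$ and all $\|y\|\le\rho/2$, with $c_0>0$. Integrate this over $y$, and use that the support of $\nu$ contains the ball of radius $\rho/2$ about each $\lambda a_c$.

Put $\varepsilon=1/(2L)$ and $\kappa=\nu-\varepsilon\sigma$. By (9),

$$\gamma\kappa\ge0,\qquad \kappa^2=\nu^2-2\varepsilon\sigma\nu+\varepsilon^2\sigma^2\ge0 .$$

Thus $\gamma\kappa^j\ge0$ for every $j\ge0$, and $\gamma\,\mathrm e(\kappa)$ is a probability law. Finally,

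$$\gamma\,\mathrm e(\nu)=\big(\gamma\,\mathrm e(\kappa)\big)\,\mathrm e(\varepsilon\sigma),$$

and $\mathrm e(\varepsilon\sigma)$ is the law of $\lambda\sum_cN_ca_c$. □

We also need one-to-one operators whose adjoints have linearly independent ranges. On $L^2[0,1]$, put

$$(T_kf)(y)=\frac13\int_0^1e^{xy}x^{k/p}f(x)\,dx,\qquad k=2,\dots,p. \tag{10}$$

These operators are compact and have norm less than one. Both $T_k$ and $T_k^*$ are one-to-one, by uniqueness of the Laplace transform.

Every element of $\operatorname{ran}T_k^*$ is $x^{k/p}$ times an entire function. Nonzero elements of different ranges thus have different orders of vanishing at $0$. So the ranges are linearly independent.

**Theorem 10** *Suppose that all noises have the form (8).*

*(a) Take any injective model and a random truncation of any finite size. Almost surely, for each of the $p!$ orders, there is a rival as in Lemma 7 whose graph is the chain in that order.*

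*(b) Consider the model $f_1=h_1$ and $f_k=T_kf_1+h_k$ for $k\geq2$, with the operators (10). No truncation with $\dim V_1\le p-2$ determines the order.*

**Proof.** (a) By (GP), $\operatorname{ran}C_l$ contains every vector supported in block $l$. Apply Lemma 9 to $C_lh_l$ with a basis of that block. We obtain an infinitely divisible summand $\xi^l$ that is supported in block $l$ and nowhere Gaussian there. By (3), Lemma 7 applies to every numbering.

(b) If $V_1$ met each of the $p-1$ ranges $\operatorname{ran}T_k^*$ nontrivially, it would contain $p-1$ linearly independent vectors. So $V_1\cap T_k^*V_k=\{0\}$ for some $k\ge2$.

It follows that for every $b\in V_1$ there is an $x\in H_1$ with $P_1x=b$ and $P_kT_kx=0$. Choose such vectors $x_c$ for a basis of $V_1$, and apply Lemma 9 with $a_c=C_1x_c$. This gives an infinitely divisible summand $\xi^1$ of $C_1h_1$ that is nowhere Gaussian in block $1$ and vanishes in block $k$.

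For $l\ge2$, take $\xi^l=C_lh_l$, which is supported in block $l$. Lemma 7 now applies to any ordering that begins with $k,1$. The resulting rival places the effect $k$ before its cause $1$. □

**Proof of Theorem 3.** Theorem 4(a) gives $M_p(\mathcal C_1)=1$. Theorems 10(b) and 6(b) give

$$p-1\le M_p(\mathcal C_2)\le M_p(\mathcal C_3)\le p-1 .$$

The noise $\sum_jj^{-2}\varepsilon_je_j$ with independent standard Laplace scores is shift-bounded. It lies in $\mathcal C_4$ because its norm is at most $\sum_jj^{-2}|\varepsilon_j|$. Theorem 8 thus gives $M_p(\mathcal C_4)=\infty$.

The upper bounds hold against all rivals. The rivals in the lower bounds are injective and have noises in the same class as the true model. □

### 3.3 The Procedure

The usual procedure applies a LiNGAM algorithm to $z$. This presumes that $z$ is a *vector LiNGAM*, meaning that its blocks satisfy $z_i=\sum_lB_{il}z_l+n_i$ along some DAG with independent $n_i$. Such a requirement is a form of linear causal abstraction (see Massidda et al., 2024). It can be exponentially more costly than determining the order.

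**Theorem 11** *(a) If all the operators $T_{kl}$ are one-to-one, there is a truncation with $1\le\dim V_i\le2^{p-2}$ for which $z$ is a vector LiNGAM with graph $G$.*

*(b) There is an injective model with one-to-one compact operators and noises in $\mathcal C_1$ that has both of the following properties.*

- *Every choice of one nonzero coordinate per function determines the order.*
- *If all $V_i\ne\{0\}$ and $z$ is a vector LiNGAM along any DAG, then $\dim V_1\ge2^{p-2}$.*

**Proof.** (a) At each sink, choose a nonzero vector that is not annihilated by the adjoint of the operator product along any path into that sink. Let it span the subspace of that sink. At the other nodes, define recursively

$$V_l=\sum_{k:\,l\in\mathrm{pa}(k)}T_{kl}^*V_k .$$

Then $P_kT_{kl}=P_kT_{kl}P_l\ne0$ for every edge. So $z$ is a vector LiNGAM with graph $G$ and noises $P_ih_i$. The dimension of $V_l$ is at most the number of paths from $l$ to a sink, which is at most $2^{p-2}$.

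(b) Take $f_k=T_k(f_1+\dots+f_{k-1})+h_k$, with the operators (10) and $f_1=h_1$. Then

$$A_{kl}=T_k(I+T_{k-1})\cdots(I+T_{l+1})\qquad(l<k).$$

Both $A_{kl}$ and $A_{kl}^*$ are one-to-one. Let $h_l=\sqrt{W_l}\,\Gamma_l$ as in Theorem 4(b), with $W_l$ uniform on $\{1,2\}$. The first property follows from that theorem.

Suppose that $z$ is a vector LiNGAM. Let $\mathcal L$ be the space of variables $\sum_i\langle f_i,v_i\rangle$ with $v_i\in V_i$. It is spanned by the linear functionals of $n_1,\dots,n_p$. Because the noises are nondegenerate, a linear functional of $(f_1,\dots,f_p)$ has unique coefficients, whether it is written in terms of the $f_l$ or of the $h_l$.

For $X=\sum_l\langle h_l,\alpha_l\rangle$ and $Y=\sum_l\langle h_l,\beta_l\rangle$, the joint fourth cumulant is

$$\operatorname{cum}(X,X,Y,Y)=\frac14\sum_l\big\{q_l(\alpha_l,\alpha_l)\,q_l(\beta_l,\beta_l)+2q_l(\alpha_l,\beta_l)^2\big\},$$

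where $q_l$ is the covariance form of $\Gamma_l$. If $X$ and $Y$ are independent, then $\alpha_l=0$ or $\beta_l=0$ for each $l$.

Thus $n_1,\dots,n_p$ involve disjoint nonempty sets of the $p$ noises, and each involves exactly one. Consequently, whenever $\sum_l\langle h_l,\alpha_l\rangle$ lies in $\mathcal L$, so does each of its terms.

Apply this to $\langle f_k,v\rangle$ with $v\in V_k$. We obtain

$$\langle h_k,v\rangle=\langle f_k,v\rangle-\sum_{l<k}\langle f_l,T_k^*v\rangle\in\mathcal L .$$

Hence $T_k^*V_k\subset V_l$ for all $l<k$. The $T_k^*$ are one-to-one and have independent ranges, so $\dim V_l\ge\sum_{k>l}\dim V_k$. Starting from $\dim V_p\ge1$, we get $\dim V_1\ge2^{p-2}$. □

We therefore base the procedure on (5), which does not require $z$ to be a LiNGAM. Suppose that we observe $n$ independent copies of $(f_1,\dots,f_p)$.

1. Choose $g_1,\dots,g_p$ as in Theorem 4, and keep only the scores $z_i=\langle f_i,g_i\rangle$.
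2. Let $\hat\varphi_{ik}(t,s)$ be the sample mean of $e^{tz_i+sz_k}$. With $t$ and $s$ complex, put
$$\hat\Delta_{ik}(R)=\min_{|t|\le R}\ \max_{|s|\le1}\ |\hat\varphi_{ik}(t,s)| .$$
3. Let $\hat G(R)$ have the edge $i\to k$ whenever $i\neq k$ and $\hat\Delta_{ik}(R)>n^{-1/4}$.
4. Take the least $R\in\{1,\dots,n\}$ for which $\hat G(R)$ is acyclic, and return one of its causal orders. If there is no such $R$, return any order.

**Theorem 12** *Assume the conditions of Theorem 4, and fix $g_1,\dots,g_p$ for which (5) holds. For every $r\ge1$, the procedure returns a causal order of $G$ with probability $1-O(n^{-r})$.*

**Proof.** Define $\Delta_{ik}$ from $\varphi_{ik}$ in the same way. By (5), there is a positive integer $R_0$ such that $\Delta_{ik}(R_0)=0$ whenever $i$ is not an ancestor of $k$. By (5) and compactness, there is a $\delta>0$ such that $\Delta_{ik}(R)\ge\delta$ for all ancestor pairs and all $R\le R_0$.

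Let $E_n$ be the maximum of $|\hat\varphi_{ik}-\varphi_{ik}|$ over all pairs, $|t|\le R_0$ and $|s|\le1$. For each pair, Cauchy's formula bounds this maximum by a constant times the average of $|\hat\varphi_{ik}-\varphi_{ik}|$ over the torus $|t|=R_0+1$, $|s|=2$. On that torus, every moment of $e^{tz_i+sz_k}$ is uniformly bounded. The Marcinkiewicz–Zygmund inequality gives $\mathbb EE_n^{4r}=O(n^{-2r})$, and hence $\mathbb P(E_n>n^{-1/4})=O(n^{-r})$.

Suppose that $E_n\le n^{-1/4}<\delta/2$ and $n\ge R_0$. Then $\hat G(R)$ contains every ancestor pair for each $R\le R_0$, and $\hat G(R_0)$ contains no other pair. The procedure therefore stops at some $R\le R_0$ and returns a causal order of $G$. □

The procedure recovers the order but not the direct edges. With random coordinates this limitation is unavoidable.

**Proposition 13** *Take an injective model and a truncation satisfying (GP). Every DAG $G'$ with the same ancestor relation as $G$ is the graph of a rival with the same noises.*

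**Proof.** For $i\in\mathrm{De}(l)\setminus\{l\}$, let $d_{il}\ge1$ be the number of children $c$ of $l$ in $G'$ with $i\in\mathrm{De}(c)$. For each edge $l\to c$ of $G'$, property (GP) allows us to define a nonzero finite-rank operator by

$$(T'_{cl})^*A_{ic}^*v=d_{il}^{-1}A_{il}^*v\qquad(i\in\mathrm{De}(c),\ v\in V_i).$$

For $i\ne l$, the new total effects satisfy $(A'_{il})^*=\sum_c(T'_{cl})^*(A'_{ic})^*$, where $c$ ranges over the children of $l$ in $G'$. Backward induction on $l$ along a causal order gives $(A'_{il})^*v=A_{il}^*v$ for all $v\in V_i$. By (3), $z$ is unchanged. □

## 4. Examples

**Independent scores.** Consider an injective model whose noises have the form $\sum_jj^{-2}\varepsilon_je_j$, with independent scores of density proportional to $\exp(-|x|^\beta)$. For $\beta>1$ the noises lie in $\mathcal C_1$, and one random coordinate per function determines the order. For $0<\beta\le1$ condition (7) holds, and every finite truncation is compatible with every order.

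**Explained variance.** Let $f_2=f_1+h_2$, where $f_1$ and $h_2$ have independent Laplace scores in the same basis, as above. The whole functions admit no reverse model. Indeed, for any $T'$, the variable $\langle f_1-T'f_2,e_1\rangle$ shares a Laplace score with $\langle f_2,e_1\rangle$. The scalar Darmois–Skitovich theorem then rules out their independence.

Nevertheless, for every $M$, Theorem 8 gives a reverse model with the same leading $M$ eigenfunctions and the same joint law of their scores. These scores can be made to explain more than 99% of its variance. A high explained variance therefore does not show that a truncation has kept the causal direction. The reverse model depends on $M$, and its operator norm may be large, so this does not exclude consistent estimation with $M\to\infty$.

**Random amplitudes.** Let each noise be a nondegenerate centered Gaussian process multiplied by an independent random amplitude, and let the total effects of ancestors have dense range. If the amplitudes are positive, bounded and nonconstant, Theorem 4(b) shows that the first FPCA score of each function determines the order. If the amplitudes make the noises Student processes, their finite-dimensional projections are multivariate Student vectors. The noises are then shift-bounded, and by Theorem 8 no number of scores excludes any order.

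## 5. Conclusion

We determined how many linear coordinates per function the Func-LiNGAM needs in order to identify a causal order. In the worst case the number is one for tails lighter than Poisson, $p-1$ from Poisson tails down to tails just lighter than exponential, and infinite at exponential tails. Choosing the coordinates carefully is unnecessary in the first regime, can be essential in the second, and can be futile in the third. Requiring the retained vectors to follow a LiNGAM raises the number to $2^{p-2}$, even in the first regime.

Three questions remain. The coordinates of Theorem 6 depend on the operators, and we have not analyzed the error incurred by estimating them. The lower bounds are proved for explicit families of noises, so a classification of individual noise laws is still open. Finally, the constants in Theorem 12 depend on the location of complex zeros, and we have not evaluated the procedure on data.
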